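# EXACT SENSING CAPACITY FOR LEARNING HIGH-TEMPERATURE ISING MODELS WITH UNIMODAL OR LOW-DENSITY RANDOM COUPLINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider learning an Ising model on $n$ nodes when both the number of samples and the node degrees are proportional to $n$. The couplings are i.i.d. from a known symmetric sub-Gaussian law, there is no external field, and the inverse temperature is any $0<\beta<1$. We assume either that the law is unimodal, as in the Sherrington–Kirkpatrick model and its Bernoulli–Gaussian dilutions, or that the edge density is below an absolute constant. We determine the exact limits of the mutual information, the minimum mean squared error and the minimum expected edge error rate, and hence the sensing capacity. A polynomial-time algorithm attains these errors to any fixed accuracy. The limits coincide with those of a Gaussian graphical model with the same couplings.

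keywords: Sensing capacity; Learning Graphical Models; Inverse Ising problem; Message passing.

## I. INTRODUCTION

Many networks are observed only through binary states. A neuron fires or stays silent, a gene is on or off, and a sensor reports one bit. The usual model for such data is the Ising Markov random field. Often the interactions are numerous and weak, and the number of samples is comparable to the number of nodes. Every method then misclassifies some edges, and one wants to know how many.

Aeron, Zhao and Saligrama [1] described such problems by the *sensing capacity*, the largest number of dimensions per observation compatible with a given distortion. They brought this viewpoint to Gaussian graphical models with degree proportional to the number of nodes, gave order-of-magnitude bounds, and compared them with convex programming. For i.i.d. Gaussian compressed sensing the exact limits have since been found [9], [10]. Here we ask for exact limits for graphical models, and whether an efficient algorithm reaches them.

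Earlier work on Ising models is of two kinds. Rigorous results give orders of magnitude. The sample bounds of [2], [3], [4] grow at least exponentially with the total coupling at a node, which here is of order $\sqrt n$. Polynomial bounds for the Sherrington–Kirkpatrick (SK) model appear in [5], [6]. Sharp predictions for proportionally many samples come from non-rigorous replica calculations, for estimators that treat one node at a time [7], [8]. We know of no exact result for the optimal estimator, even with Gaussian couplings. One obstacle is the partition function in the likelihood. Another is that the unknown is a full-rank matrix whose prior need not be rotationally invariant (compare [12]).

In this paper we solve the problem at zero field throughout the high-temperature phase $\beta<1$, for known symmetric sub-Gaussian coupling laws that are unimodal or have small edge density. We first reduce the answer to one scalar equation. We then give an algorithm, which bounds the mutual information from below. Finally we bound the entropy of one new sample, which gives a matching upper bound.

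Several tools are borrowed. The algorithm has the form of orthogonal or vector approximate message passing [13], [14], with spectral shrinkage in the manner of [11]. Matching two integrated bounds is the area argument of [15]. Our diagrams are graph matrices [16], used for vector iterations in [17], [18]; entrywise functions of invariant matrices are studied in [19]. For Gaussian couplings, the sampler in Lemma 4.2 is due to El Alaoui, Montanari and Sellke [20] and Celentano [21]. We follow their plan, with a proof that covers other coupling laws.

## II. PROBLEM SET-UP

Let $P$ be a symmetric sub-Gaussian law with variance one. Let $J_{ij}=J_{ji}$, $i<j$, be i.i.d. from $P$, put $J_{ii}=0$, and let $W=J/\sqrt n$. The edges of the graph are the pairs with $J_{ij}\ne0$. The edge density is $\alpha=P(J\neq0)$. For $0<\beta<1$ the Ising model is

$$\mu_W(X)=\frac{\exp(\beta X^TWX/2)}{\mathcal Z(W)},\qquad X\in\{\pm1\}^n .$$

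We observe $T=\lfloor\tau n\rfloor$ independent samples, the columns of a matrix $\mathbf X$. Both $P$ and $\beta$ are known.

A distortion $d(J,a)$ is either squared error or a bounded measurable function with $a$ in a finite set. Support recovery uses the *edge error*, where $a\in\{0,1\}$ and $d=1$ exactly when $a\ne\mathbf 1\{J\ne0\}$. Let $D_n(\tau)$ be the least expected distortion per pair over all estimators.

*Definition 2.1:* The sensing capacity is
$$C(d_0)=\sup\{1/\tau:\ \limsup_n D_n(\tau)\le d_0\}.$$
This is the expected-distortion form of the notion in [1].

We use two standard facts about Gaussian channels. The derivative of the mutual information in the SNR is half the MMSE [25]. The derivative of the MMSE is minus the expected trace of the squared posterior covariance. Logarithms are natural.

## III. SUPPORT RECOVERY

### III-A. Two Reference Channels

*Scalar channel:* Let $r=\gamma J+\sqrt\gamma z$ with $J\sim P$ and $z\sim\mathcal N(0,1)$. Write $i(\gamma)$, $\mathrm{mmse}(\gamma)$ and $D(\gamma)$ for its mutual information, MMSE and least expected distortion. For $0\le\epsilon<1$ put

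$$\kappa_\epsilon(\gamma)=\frac1{(1-\epsilon)\,\mathrm{mmse}(\gamma)}-1-\gamma\ \ge 0 .$$

For a uniform $\pm1$ input we write $i_\pm$ and $\mathrm{mmse}_\pm$.

*Spectral channel:* Fix $2<R<\beta+1/\beta$. Let $\sigma(w)=(1+\beta^2-\beta w)^{-1}$ on $[-R,R]$, extended by constants. In a space with trace $\varphi$, let $w,z,\xi$ be free, with $w,z$ standard semicircular and $\xi$ free Poisson of rate $\tau$. For $c\ge0$ put

$$h=cw+\sqrt c\,z+\beta\,\sigma(w)^{1/2}\xi\,\sigma(w)^{1/2}.$$

This is the large-$n$ limit of a noisy copy of $W$ plus a scaled sample covariance of $\mathcal N(0,\sigma(W))$. Let $f(h)=f_{\tau,c}(h)$ and $s(h)$ be the orthogonal projections of $w$ and $\sigma(w)$ onto the functions of $h$. Define

$$\mathcal E(\tau,c)=\varphi\big((w-f(h))^2\big),\qquad \Gamma(\tau,c)=\frac1{\mathcal E(\tau,c)}-1-c,$$

$$\mathcal L(\tau,c)=\varphi\big(\log s(h)-\log\sigma(w)\big),\qquad \Psi(\tau,c)=\tfrac12\log(1+c)+\int_0^\tau\mathcal L(t,c)\,dt .$$

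These functions do not depend on $P$.

*Lemma 3.1:*

(a) The functions $f,s$ can be taken bounded and Lipschitz, with $s$ bounded away from zero. The error $w-f(h)$ is orthogonal to $cw+\sqrt cz$, and $(1+c)f(h)=h-\tau\beta s(h)$.

(b) $\mathcal E$ and $\mathcal L$ are continuous, $\partial_c\Psi=\mathcal E/2$, and $\mathcal L\to0$ as $c\to\infty$, uniformly in $\tau$.

(c) $\Gamma$ is nondecreasing in both arguments, and $\tau\beta^2/(1+\beta^2)^2\le\Gamma\le\tau\beta^2$.

(d) $\Gamma$ is locally Lipschitz in $c$. With $u=\Gamma\mathcal E$ and an absolute constant $C$, almost everywhere
$$\partial_c\Gamma\le\min\Big\{\frac{\beta^2}{1+\beta^2}\,\frac u{1-u},\ \ Cu^{5/4}+\frac{u^2}{(1-u)^2}\Big\}.$$

Proof: See Appendix V-A. ■

We consider two classes of coupling laws.

- **(A)** $P$ is unimodal: apart from a possible atom at zero, it has a density that is nonincreasing in $|J|$.
- **(B)** $\alpha\le\alpha_0$, where $\alpha_0>0$ is a small absolute constant that we do not compute.

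*Lemma 3.2:* Under (A) or (B), for all $\tau\ge0$ and $0\le\epsilon<1$ the equations

$$\gamma=\Gamma(\tau,c),\qquad c=\kappa_\epsilon(\gamma)\tag{1}$$

have a unique solution $(\gamma^*,c^*)$. It is continuous and nondecreasing in $(\tau,\epsilon)$, and iteration of (1) from $c=0$ converges to it. The quantity

$$\Phi^*(\tau)=\Psi(\tau,c^*)+i(\gamma^*)-\tfrac12\log(1+c^*+\gamma^*),$$

evaluated at $\epsilon=0$, satisfies

$$\Phi^*(\tau)=\int_0^\tau\mathcal L(t,c^*(t,0))\,dt=\int_0^1i(\gamma^*(\tau,\epsilon))\,d\epsilon.\tag{2}$$

Proof: See Appendix V-B. ■

### III-B. Algorithm and Capacity

Let $S$ be $\mathbf X\mathbf X^T/n$ with its eigenvalues capped at $1+(1+\sqrt\tau)^2/(1-\beta)^2$. For the proof we allow each coupling to be revealed independently with probability $\epsilon$. The estimator itself uses $\epsilon=0$.

Start from $Y_0=0$ and $c_0=0$. Put $\gamma_k=\Gamma(\tau,c_k)$ and $c_{k+1}=\kappa_\epsilon(\gamma_k)$, and iterate

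$$R_k=\frac{f_{\tau,c_k}(Y_k+\beta S)}{\mathcal E(\tau,c_k)}-Y_k,\qquad r^k_{ij}=\sqrt n\,(R_k)_{ij},\tag{3}$$

$$\sqrt n\,(Y_{k+1})_{ij}=\frac{\hat J_{ij}}{(1-\epsilon)\,\mathrm{mmse}(\gamma_k)}-r^k_{ij}\quad(i\ne j).\tag{4}$$

Here $f$ acts on eigenvalues and $Y_{k+1}$ has zero diagonal. We take $\hat J_{ij}=J_{ij}$ for a revealed pair. Otherwise $\hat J_{ij}$ is the posterior mean of the scalar channel at SNR $\gamma_k$ and output $r^k_{ij}$. The final estimate is that channel's Bayes decision at $r^k_{ij}$.

*Theorem 3.1:* In the set-up of Section II, let $0<\beta<1$ and $\tau>0$, and assume (A) or (B). Put $\gamma^*=\gamma^*(\tau,0)$. Then

$$\frac2{n^2}I(W;\mathbf X)\to\Phi^*(\tau),\qquad D_n(\tau)\to D(\gamma^*).$$

For every $\eta>0$, a number of iterations of (3)–(4) independent of $n$ gives expected distortion at most $D(\gamma^*)+\eta+o(1)$.

The proof is in Section IV. It uses (A) and (B) only through uniqueness in (1).

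*Corollary 3.1:* Under the same assumptions, consider the edge error with $0<d_0<\min(\alpha,1-\alpha)$. Let $\gamma_d=\min\{\gamma:D(\gamma)\le d_0\}$. Then

$$\frac1{C(d_0)}=\min\big\{\tau:\ \mathcal E(\tau,\kappa_0(\gamma_d))\le\mathrm{mmse}(\gamma_d)\big\},$$

$$\frac{\beta^2}{(1+\beta^2)^2\,\gamma_d}\le C(d_0)\le\frac{\beta^2}{\gamma_d}.$$

Proof: $D$ is continuous and decreases to zero, so $D(\gamma^*)\le d_0$ exactly when $\gamma^*\ge\gamma_d$. By uniqueness in (1), this means $\Gamma(\tau,\kappa_0(\gamma_d))\ge\gamma_d$. The bounds follow from Lemma 3.1(c). ■

*Remark 3.1:* The two bounds differ by less than a factor of four, although the condition number of $\sigma(W)$ diverges as $\beta\to1$. The sufficient sample size in [1] grows with the square of the condition number.

*Remark 3.2:* For Gaussian couplings $c^*=0$, so one spectral step is optimal. By Lemma 3.1(a), the estimate of $W$ is asymptotically $\tau\beta$ times the difference between the empirical correlation matrix and its Ledoit–Péché shrinkage [11].

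## IV. LEARNING ISING MODELS

### IV-A. Matrix and Entrywise Operations

We use three classes of indices: $n$ nodes, $T$ samples and $n$ *probes*. Each pair of indices carries an independent variable $\omega$, whose law depends only on the two classes. For a pair of nodes, $\omega$ includes $J_{ij}$ and whether it is revealed.

For sequences of random matrices put $\|A\|^2=\limsup n^{-1}E\|A\|_F^2$, and identify sequences at distance zero. This space is complete. We call a sequence *bounded* if its operator norms are uniformly bounded.

A *diagram* is a graph with two ordered terminals, built by the following rules.

- An edge is a *block*.
- A series composition of two or more blocks is a *chain*.
- A parallel composition of two or more pieces, all chains except for at most one edge, is a block.

Each vertex has a class. Each edge carries a centered function $f_e(\omega)$ with all moments finite. A diagram $G$ with $|G|$ vertices defines the matrix

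$$[G]_{ij}=n^{-(|G|-1)/2}\sum_\phi\prod_ef_e(\omega_{\phi(e)}),$$

where $\phi$ runs over the injective, class-preserving labellings that send the terminals to $i,j$.

Let $\mathfrak B$ and $\mathfrak C$ be the closed spans of block and chain matrices. Let $\mathcal H$ be the span of these and the identity matrices of the classes. Write $\ell(A)M=A\circ M$ for series composition, extended linearly, with $A\circ I=A$.

A *program* is a finite list of vectors. Its inputs have i.i.d., symmetrically distributed coordinates. Each later vector is a bounded matrix times an earlier vector, or an odd Lipschitz function of earlier vectors applied coordinatewise. We run a program once per probe, with inputs taken from the node–probe variables. We then identify each vector with the resulting matrix divided by $\sqrt n$.

*Lemma 4.1:*

(a) $\mathcal H$ is a Hilbert space in which the identities, $\mathfrak B$ and $\mathfrak C$ are mutually orthogonal. Each $A\in\mathfrak B$ has a bounded representative, which acts on $\mathcal H$ by left multiplication as $\ell(A)+\ell(A^T)^*$. For uniformly bounded $K$ and fixed $M\in\mathcal H$, the map $K\mapsto KM$ is continuous in $\|\cdot\|$.

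(b) Fix the terminal classes. The entries of finitely many elements of $\mathfrak B\oplus\mathfrak C$, multiplied by $\sqrt n$ and taken at a uniformly chosen position, converge jointly in law and with second moments. For node–probe matrices, the empirical law of one column has the same limit in probability. Elements of $\mathfrak C$ give a centered Gaussian vector $g$ independent of $\omega$. If $F(\omega,g)$ is centered, square integrable, Lipschitz in $g$ and uncorrelated with $g$, then the matrix with entries $F/\sqrt n$ lies in $\mathfrak B$.

(c) Let $\mathcal A$ be a finite family of finite combinations of blocks, not involving probes and closed under transposition. Consider matrices built from $\mathcal A$ by sums, products and continuous spectral functions. They lie in the span of the identities, $\mathcal A$ and $\mathfrak C$. Their inner products, and the limit laws of programs using them, depend only on the terminal classes and Gram matrix of $\mathcal A$. If $\mathcal A=\{W\}$, each program vector is a limit of finite sums $\sum_kp_k(W)B_k$, with $p_k$ polynomials and $B_k$ block matrices. The last statement also holds when the program is run once per sample.

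Proof: See Appendix V-C. ■

By (b), we may treat node–probe elements as random variables, with $\langle u,v\rangle=E[uv]$. Since $\|W\|_{op}\to2$ in probability, we do not distinguish $W$ from its bounded representative.

### IV-B. The Structure of Ising Samples

*Planting:* For one sample $X$, define the planted law of $(W,X)$ to be proportional to $P(dW)\exp(\beta X^TWX/2)$. The true law has density $E\mathcal Z/\mathcal Z(W)$ with respect to it.

For symmetric sub-Gaussian $P$ and $\beta<1$, the variable $\log\mathcal Z-n(\log2+\beta^2/4)$ converges in law [22]. Also $\log E\mathcal Z=n(\log2+\beta^2/4)+O(1)$. The density is therefore tight, and limits in probability under the planted law hold under the true law too.

Under the planted law $X$ is uniform, and the $X_iX_jJ_{ij}$ are i.i.d. from $P$ tilted by $e^{\beta J/\sqrt n}$. Couple this law maximally with $P$. The difference has mean $\beta/\sqrt n+O(1/n)$, and its second and fourth moments are $O(n^{-1/2})$.

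Latała's inequality [23] bounds the expected norm of a matrix with independent centered entries $a_{ij}$ by a constant times $\max_i(\sum_jEa_{ij}^2)^{1/2}+\max_j(\sum_iEa_{ij}^2)^{1/2}+(\sum_{ij} Ea_{ij}^4)^{1/4}$. It gives

$$W=W_0+\beta XX^T/n+o_P(1)$$

in operator norm, where $W_0$ has the original law and is independent of $X$.

We may now take $X$ as an input to a program. By Lemma 4.1(b), each scalar $X^Tu/n$ can be replaced by its limit. Thus in the planted limit $W$ acts as

$$\ell+\ell^*+\beta X\langle X,\cdot\rangle,\qquad \ell=\ell(W_0).\tag{5}$$

On node–probe elements, $\ell$ is an isometry into $\mathfrak C$.

Planting handles only one sample. The next lemma lets us handle all $T$ together.

*Lemma 4.2:* Let $X\sim\mu_W$. The conditional entropy and the quadratic forms satisfy

$$\frac{\mathsf H(X|W)}n\to\log2+\tfrac12\varphi(\log\sigma(w)),\qquad \frac{X^TF(W)X}n\to\varphi(F(w)\sigma(w))\tag{6}$$

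for bounded continuous $F$. On an extended probability space there is a Brownian motion $\tilde B$ in $\mathbb R^n$, independent of $W$, with the following property. For each $\eta>0$, some program using $W$ and finitely many increments of $\tilde B$ has an output $\tilde X$ with $\limsup E|\tilde X-X|^2/n\le\eta$. The program depends only on $\beta$ and $\eta$.

Proof: See Appendix V-D. ■

We apply this to each sample, and take the coordinates of the Brownian paths as the node–sample variables.

In the *Gaussian model*, $W$ and $Z$ are independent Gaussian Wigner matrices and $\mathbf X=\sigma(W)^{1/2}\mathbf G$, where $\mathbf G$ has i.i.d. standard normal entries. In both models a *new sample* means an Ising sample $X\sim\mu_W$, conditionally independent of everything else given $W$.

*Lemma 4.3:* Let $Z\in\mathfrak B$ be a symmetric node–node matrix, not involving probes, with $\|Z\|=1$ and $Z\perp W$. Put $H=cW+\sqrt cZ+\beta S$, omitting $Z$ if $c=0$. Let $F$ be bounded and Lipschitz.

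(a) $F(H)$ lies in the span of $I,W,Z$ and $\mathfrak C$. Inner products among $Z$, functions of $W$ and functions of $H$ are those of $z,w,h$.

(b) Apply a program that uses such functions of $H$ to a new sample and independent Gaussian noise. Its limit law is the same as in the Gaussian model.

(c) In both models, $X^TF(H)X/n\to\varphi(F(h)s(h))$ for a new sample $X$.

Proof: By Lemmas 4.2 and 4.1(c), $\mathbf X/\sqrt n$ is a limit of sums $M=\sum p_k(W)B_k$. We may take the $B_k$ to be orthogonal finite combinations of blocks, with entries of asymptotic variance $1/n$. Approximate $Z$ by symmetric finite combinations of unit norm orthogonal to $W$.

By Lemma 4.1(c), we can replace $W$, the approximant of $Z$ and the $B_k$ by independent Gaussian matrices. Given $W$, the matrix $M$ then has the law of $v(W)^{1/2}\mathbf G/\sqrt n$, where $v=\sum p_k^2$.

For continuous $|F|\le1$ we have $\langle M,F(W)M\rangle=\tau\varphi(F(w)v(w))$. By (6), the same quantity for $\mathbf X/\sqrt n$ is $\tau\varphi(F(w)\sigma(w))$. Their difference tends to zero uniformly in $F$ as $M\to\mathbf X/\sqrt n$. Hence $v\to\sigma$ in $L^1$ of the semicircle law, and $v^{1/2}\to\sigma^{1/2}$ in $L^2$.

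Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm, and $S$ is a corner of such a function of the symmetric dilation of $\mathbf X/\sqrt n$. We can therefore pass to the limit in both models. In the Gaussian model the cap on $S$ is inactive with probability tending to one, and asymptotic freeness gives (a).

For (b), compose the program with that of Lemma 4.2. Apply Lemma 4.1(c) and the continuity in Lemma 4.1(a), and then let $\eta\to0$.

For (c), apply the argument just given for $\mathbf X$ to the matrix of $n$ new samples as well. The limit is $\varphi(F(h)\sigma(w))=\varphi(F(h)s(h))$. ■

### IV-C. Proof of Theorem 3.1

For a unit vector $x$ in a real Hilbert space, call $Y$ a *message of strength $c$* if $\langle x,Y\rangle=c$ and $\|Y-cx\|^2=c$.

*Lemma 4.4:* Let $Y$ be a message of strength $c$. Suppose $x-\hat x$ is orthogonal to $\hat x$ and to $Y$, and $e=\|x-\hat x\|^2>0$. Then $\hat x/e-Y$ is a message of strength $1/e-1-c$, and it is orthogonal to $Y-cx$.

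Proof: Expand, using $\langle\hat x,x\rangle=\|\hat x\|^2=1-e$, $\langle\hat x,Y\rangle=c$ and $\|Y\|^2=c^2+c$. ■

**Lower Bound:** We show by induction that $Y_k\in\mathfrak B$ is a message of strength $c_k$ for $x=W$. This is clear for $k=0$.

By Lemmas 3.1(a), 4.3(a) and 4.4, $R_k$ is a message of strength $\gamma_k$ that is orthogonal to $I$ and to $Y_k-c_kW$. Hence $R_k-\gamma_kW\in\mathfrak C$. Lemma 4.1(b) gives

$$(J_{ij},r^k_{ij})\to(J,\ \gamma_kJ+\sqrt{\gamma_k}\,z)\tag{7}$$

in law and with second moments, independently of whether the pair is revealed.

Apply Lemma 4.4 to this scalar channel. It shows that the right side of (4) is a message of strength $c_{k+1}$, uncorrelated with $z$. The posterior mean is continuous with linear growth (see V-B), so by (7) it can be approximated by Lipschitz functions. Lemma 4.1(b) now gives $Y_{k+1}\in\mathfrak B$, completing the induction.

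Let $\iota_n(\epsilon)$ be the information about an unrevealed $J_{12}$ in $\mathbf X$ and the revealed couplings. It is nondecreasing in $\epsilon$. Differentiating in $\epsilon$ the information between $\mathbf X$ and the revealed couplings gives

$$I(W;\mathbf X)=\binom n2\int_0^1\iota_n(\epsilon)\,d\epsilon .$$

Let $\pi_r$ be the scalar posterior at SNR $\gamma_k$. The function $\log(d\pi_r/dP)(J)$ is continuous with quadratic growth. By (7) and exchangeability,

$$0\le E\,\mathrm{KL}\big(\text{posterior of }J_{12}\ \big\|\ \pi_{r^k_{12}}\big)=\iota_n(\epsilon)-i(\gamma_k)+o(1).\tag{8}$$

Thus $\liminf\iota_n(\epsilon)\ge i(\gamma^*(\tau,\epsilon))$. Fatou's lemma and (2) give $\liminf 2n^{-2}I(W;\mathbf X)\ge\Phi^*(\tau)$.

**Upper Bound:** For Gaussian samples one would use the maximum-entropy inequality. The following lemma replaces it on the hypercube.

*Lemma 4.5:* Let $H=Y_k+\beta S$ with $\epsilon=0$, and let $h,s$ correspond to $(\tau,c_k)$. For a new sample $X$,
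$$\limsup\mathsf H(X|\mathbf X)/n\le\log2+\tfrac12\varphi(\log s(h)).$$

Proof: Let $y=tX+\sqrt t\,g$ with $t>0$ and $g$ standard Gaussian. The entropy is half the integral over $t$ of the MMSE of $X$ given $(\mathbf X,y)$. We bound this MMSE with a second iteration.

*The iteration.* For $a\ge0$ put

$$K_a=\frac s{1+as},\qquad e(a)=\varphi(K_a(h)),\qquad \theta(a)=\frac1{e(a)}-1-a .$$

Let $\lambda_t(\theta)=1/\mathrm{mmse}_\pm(t+\theta)-1-\theta$, which is at least $t$. Start from the vector $v=0$ and $a=0$, and repeat

$$r=\frac{K_a(H)v}{e(a)}-v,\qquad v\leftarrow\frac{\tanh(y+r)}{\mathrm{mmse}_\pm(t+\theta(a))}-r,\qquad a\leftarrow\lambda_t(\theta(a)).$$

By Lemma 4.3(b) we may compute its limit in the Gaussian model, and there we may use the planted form (5).

For a node–probe unit vector $\zeta\in\mathfrak B$, let $\mathcal H_\zeta$ be the closed span of all $A_1\circ\dots\circ A_j\circ\zeta$ with $j\ge0$. The $A_i$ range over $W_0$, $Z$, $\mathbf G/\sqrt n$ and its transpose. The part of $\mathcal H_\zeta$ orthogonal to $\zeta$ lies in $\mathfrak C$.

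If $\zeta\perp X$, then $\mathcal H_\zeta\perp\mathcal H_X$. Both spaces are invariant under the planted operators, and the rank-one term in (5) vanishes on $\mathcal H_\zeta$. Together with Lemma 4.3(c), this gives

$$\langle\zeta,F(H)\zeta\rangle=\varphi(F(h)),\qquad\langle X,F(H)X\rangle=\varphi(F(h)s(h)).$$

Suppose $v=aX+\sqrt a\,\zeta$ with such a $\zeta$, and put $\hat x=K_a(H)v$. Since $\varphi(s(h))=\varphi(\sigma(w))=1$, these formulas give

$$\langle\hat x,X\rangle=\|\hat x\|^2=1-e(a),\qquad\langle\hat x,v\rangle=a.$$

By Lemma 4.4, $r-\theta(a)X$ lies in $\mathfrak C$ and has variance $\theta(a)$. It is therefore Gaussian and independent of $(X,g)$. So $\tanh(y+r)$ has error $\mathrm{mmse}_\pm(t+\theta(a))$. Lemmas 4.4 and 4.1(b) show that the next $v$ has the assumed form.

*The fixed point is unique.* Both $\theta$ and $\lambda_t$ are nondecreasing, by Cauchy–Schwarz. If $s(h)$ is replaced by $\sigma(w)$, the semicircle equation for the corresponding value $e$ reads $a=1/e-1-\beta^2(1-e)$. The right side decreases in $e\in(0,1]$, and by Jensen's inequality $e(a)$ is at least this value. Writing $e=e(a)$ and $q=1-e$, we obtain for $a>0$

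$$\theta(a)\le\beta^2q,\qquad a\ge q/e-\beta^2q>q^2/e.\tag{9}$$

The function $1/e(a)$ is the harmonic mean of $1/s(h)+a$, so it is concave. It equals one at $a=0$. Hence

$$1+\theta'(a)\le\frac{q}{ea}<\frac1q,$$

that is, $\theta'(a)<e/q$. At a fixed point $\mathrm{mmse}_\pm(t+\theta)=e$. The posterior variance of a spin is at most one, so there $\lambda_t'\le1/e-1=q/e$.

The composite map thus has slope less than one at every fixed point. Consequently there is exactly one, it is continuous and monotone in $t$, and the iteration converges to it.

*The integral.* Fixed points are stationary in $(\theta,a)$ for

$$i_\pm(t+\theta)+\tfrac12\varphi\big(\log(1+as(h))\big)-\tfrac12\log(1+a+\theta).$$

Along the fixed points, the change in this expression is therefore $\frac12\int e\,dt$. Since $q\le t+\theta\le t+\beta^2q$, the expression tends to zero as $t\to0$. As $t\to\infty$ we have $a\to\infty$ and $\theta\le\beta^2$, so it tends to $\log2+\frac12\varphi(\log s(h))$.

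The MMSE per spin is dominated by the integrable function $\mathrm{mmse}_\pm(t)$. The reverse Fatou lemma completes the proof. ■

By Lemma 4.5 and (6), one more sample adds at most $\frac n2\mathcal L(\tau,c_k)+o(n)$ to the mutual information, for every $k$. It never adds more than $n\log2$. Let $k\to\infty$, sum over the samples and use (2). This gives $\limsup2n^{-2}I(W;\mathbf X)\le\Phi^*(\tau)$, which proves the first claim.

**Distortion:** Since the bounds match, $\int_0^\delta\iota_n\to\int_0^\delta i(\gamma^*(\tau,\epsilon))\,d\epsilon$ for every $0<\delta<1$. Monotonicity of $\iota_n$ and continuity of $\gamma^*$ give $\iota_n(0)\to i(\gamma^*)$.

By (8) and Pinsker's inequality, the expected total variation distance between the posterior of $J_{12}$ and $\pi_{r^k_{12}}$ vanishes as $n\to\infty$ and then $k\to\infty$. With (7), this proves the remaining claims for bounded distortions.

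For squared error use $|\int J\,d(\pi-\pi')|^2\le\|\pi-\pi'\|_1\int J^2d(\pi+\pi')$. The second moments here are uniformly integrable, because $P$ has a fourth moment and $\int J^2d\pi_r\le C(1+r^2)$ uniformly in $k$. ■

*Remark 4.1:* Theorem 3.1 holds with the same limits for samples from $\mathcal N(0,\sigma(W))$. Lemma 4.3(a) applies directly to $\sigma(W)^{1/2}\mathbf G$, so the lower bound is unchanged. One more sample adds at most the expected divergence of $\mathcal N(0,\sigma(W))$ from $\mathcal N(0,s(H))$, which is $\frac n2\mathcal L+o(n)$. Under (A) or (B), the binary and Gaussian fields therefore have the same sensing capacity.

## V. APPENDIX

### V-A. Proof of Lemma 3.1

We realize the spectral channel as the limit of a log-concave problem. Give symmetric matrices the inner product $(A,B)=\frac n2\mathrm{tr}\,AB$, with norm $|\cdot|$. The GOE is the standard Gaussian of this space.

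Fix $R'\in(2,R)$. Let $U(w)=(|w|-R')_+^3/(R-|w|)$, with $U=\infty$ outside $(-R,R)$. Let $W$ have density proportional to $e^{-\mathrm{tr}\,U(W)}$ with respect to the GOE. This density is bounded and tends to one in probability, so it changes no spectral limit.

Observe $Y=cW+\sqrt cZ$, with $Z$ an independent GOE, and $T$ samples from $\mathcal N(0,\Sigma)$, where $\Sigma=\sigma(W)$. Put $b=1+c$ and $H=Y+\beta\mathbf X\mathbf X^T/n$. The posterior is proportional to $e^{-V}$, where

$$V=\tfrac b2|W|^2-(H,W)+\tfrac T2\log\det\Sigma+\mathrm{tr}\,U(W),$$

$$\nabla^2V=b+\mathcal D+\mathcal U,\qquad\mathcal DA=\tfrac Tn\beta^2\Sigma A\Sigma,\qquad\mathcal U\succeq0 .$$

We have $U'^2+U''^2\le Ce^U$, and $U$ vanishes on $[-R',R']$. So the contributions of $U$ to $\nabla V$ and $\nabla^2V$ vanish in mean square operator norm.

The Cramér–Rao and Brascamp–Lieb [24] inequalities bound the posterior covariance $\mathcal C$ by

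$$(E[\nabla^2V|H])^{-1}\preceq\mathcal C\preceq E[(\nabla^2V)^{-1}|H].\tag{10}$$

The latter also gives $\mathrm{Var}(F|H)\le b^{-1}E[|\nabla F|^2|H]$.

**(a)** The posterior means $\hat W,\hat\Sigma$ are Lipschitz in $H$, uniformly in $n,\tau,c$, because their derivatives are posterior covariances. They are also orthogonally equivariant. Sign changes of eigenvectors show that they are diagonal in an eigenbasis of $H$. Exchanging two eigenvalues shows that their eigenvalues are Lipschitz functions of those of $H$.

Thus $\hat W=F_H(H)$, where $F_H$ belongs to a fixed family of uniformly bounded, uniformly Lipschitz functions. This family is compact for local uniform convergence. By asymptotic freeness, $n^{-1}\|W-F(H)\|_F^2$ converges in $L^1$ to $\varphi((w-F(h))^2)$, uniformly over the family.

The posterior mean does at least as well as every bounded Lipschitz function of $H$. Hence $f$ belongs to the family and $\|\hat W-f(H)\|=0$. The same argument gives $\|\hat\Sigma-s(H)\|=0$. The two identities follow from $E(W-\hat W,Y)=0$ and $E[\nabla V|H]=0$.

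**(b)** $\mathcal E$ is a minimum over the family above. Similarly, $\mathcal L$ is the minimum of $\varphi(\sigma(w)F(h)^{-1}+\log F(h)-\log\sigma(w)-1)$ over the family for $\hat\Sigma$. Quantile coupling of $\xi$ makes $h$ continuous in $L^2$, so both minima are continuous. Also $\mathcal L\le C\sqrt{\mathcal E}\le C/\sqrt b$.

Let $j(c)$ be the information about $W$ added by one more Gaussian sample $X$. The maximum-entropy inequality gives

$$0\le j(c)\le\bar j(c):=\tfrac12E[\log\det\hat\Sigma-\log\det\Sigma]=\tfrac n2(\mathcal L+o(1)).$$

We claim that $\bar j-j\le C$. Let $w_a$ be orthonormal coordinates of $W$, and put $L_a=\mathrm{Cov}(\Sigma,w_a|H)$ and $t_a=\mathrm{tr}(\hat\Sigma^{-1}L_a)^2$. Realize $Y$ as a Brownian observation in time $c$. Then $\hat\Sigma$ is a martingale with diffusion coefficients $L_a$, and Itô's formula gives $-\bar j'=\frac14\sum Et_a$.

On the other hand, $-j'$ is half the decrease in the MMSE of $W$ due to $X$. Put $A_a=\frac12\hat\Sigma^{-1}L_a\hat\Sigma^{-1}$ and $\Delta=\Sigma-\hat\Sigma$. Conditionally on $H$, the decrease for $w_a$ is at least

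$$2\,\mathrm{Cov}(w_a,X^TA_aX)-\mathrm{Var}(X^TA_aX)=\tfrac12t_a-2E\,\mathrm{tr}(A_a\Delta)^2-E(\mathrm{tr}\,A_a\Delta)^2 .$$

Summed over $a$, each of the last two expectations is an inner product of $\sum A_a\otimes A_a$ and $E\,\Delta\otimes\Delta$, after a permutation of indices. View these tensors as operators for the Frobenius inner product. The variance bound shows that their norms are at most $C/(nb^2)$ and $C/(nb)$. The dimension is at most $n^2$, so the product of their Hilbert–Schmidt norms is at most $C/b^3$.

Thus $-j'\ge-\bar j'-C/b^3$. Both functions vanish as $c\to\infty$, which proves the claim.

Summing over samples, the total information divided by $n^2/2$ tends to $\Psi(\tau,c)$. Its derivative in $c$ tends boundedly to $\mathcal E/2$, which proves (b).

**(c), (d)** Assume $\tau>0$, since $\Gamma(0,c)=0$. Let $\Lambda$ be a uniformly chosen eigenvalue of $\mathcal C^{-1}-b$. The finite-$n$ version of $\mathcal E$ is $\mathcal E_n=E(b+\Lambda)^{-1}$, and $-\mathcal E_n'=E(b+\Lambda)^{-2}$. Put $\Gamma_n=1/\mathcal E_n-b$.

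By (10) and the operator concavity of $x/(1+bx)$,

$$0\prec\mathcal C^{-1}-b\preceq E[\mathcal D+\mathcal U|H],\qquad(\mathcal C^{-1}-b)^{-1}\preceq E[\mathcal D^{-1}|H].$$

Take traces and use Jensen's inequality. Up to $o(1)$,

$$E\Lambda\le\tau\beta^2,\qquad E\Lambda^{-1}\le\frac{(1+\beta^2)^2}{\tau\beta^2},\qquad E\Lambda^{5/4}\le C(\tau\beta^2)^{5/4}.$$

Here $C$ is absolute, because $\sigma(w)\le4/(2-w)$ on $[-2,2]$.

Jensen's inequality also gives $1/E\Lambda^{-1}\le\Gamma_n\le E\Lambda$. More samples cannot increase the MMSE, so $\Gamma$ is nondecreasing in $\tau$. With $B=\Lambda/(b+\Lambda)$ and $u=EB=\Gamma_n\mathcal E_n$,

$$\Gamma_n'=E\Big(\frac{\Lambda-\Gamma_n}{b+\Lambda}\Big)^2=\frac{\mathrm{Var}\,B}{(1-u)^2}\ge0 .$$

This proves (c). Cauchy–Schwarz gives

$$u^2\le b^{-1}E\Lambda\cdot EB(1-B),\qquad(1-u)^2\le bE\Lambda^{-1}\cdot EB(1-B).$$

Hence $EB(1-B)\ge u(1-u)/(1+\beta^2+o(1))$. Since $\mathrm{Var}\,B=u(1-u)-EB(1-B)$, this gives the first bound in (d).

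For the second, the squared ratio in $\Gamma_n'$ is at most $\min(1,u\Lambda/\Gamma_n)^2\le(u\Lambda/\Gamma_n)^{5/4}$ when $\Lambda\ge\Gamma_n$. Otherwise it is at most $u^2/(1-u)^2$. Both bounds pass to the limit after integration in $c$. ■

### V-B. Proof of Lemma 3.2

Let $y=\sqrt\gamma J+z$ have density $p$, and let $p_0$ be the standard normal density. Put

$$\psi=-p'/p=E[z|y],\qquad v=1-\psi'=\gamma\,\mathrm{Var}(J|y).$$

Jensen's inequality gives $E[e^{z^2/2}|y]=1/(\sqrt{2\pi}p(y))\le e^{(y^2+\gamma)/2}$. So $E[z^2|y]\le y^2+\gamma$, and all conditional moments grow polynomially. This justifies our uses of Stein's identity $EF'=E\psi F$.

Set $v=0$ on a revealed pair, and let $u=Ev$. Then $\kappa_\epsilon'=\mathrm{Var}(v)/u^2\ge0$. At a solution of (1), $u$ equals the $u$ of Lemma 3.1(d). We show that $\partial_c\Gamma\cdot\kappa_\epsilon'<1$ near every solution when $\tau>0$.

**Case (A).** We claim that

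$$Ev^2-Ev\le\tfrac12\min(u,1-u).\tag{11}$$

Then $\mathrm{Var}(v)\le2u(1-u)$, so the product at a solution is at most $2\beta^2/(1+\beta^2)<1$. Both inequalities in (11) are preserved by mixing with $v=0$, so we may take $\epsilon=0$.

By Khinchin's representation, $\sqrt\gamma J$ has the law of $U\zeta$, where $U$ is uniform on $[0,1]$ and independent of $\zeta$. For $t>1$ the law of $tU\zeta$ dominates $1/t$ times the law of $U\zeta$. Concavity of the MMSE in the prior gives $u(t^2\gamma)\ge u(\gamma)/t$. Hence $Ev^2-Ev=-\gamma u'(\gamma)\le u/2$.

For the other inequality, $(-p'/p_0)'=Ee^{\zeta y-\zeta^2/2}$ is positive and log-convex. So is its average over $[0,y]$. This average equals $\rho p/p_0$, where $\rho=\psi/y$. Therefore

$$\rho>0,\qquad(\log\rho)''+v\ge0.\tag{12}$$

Multiply the second inequality by $\psi^2$ and take expectations. Stein's identity for $F=\psi\psi'$ gives

$$2E\psi'^2\le E\psi^2+E\rho^2 .$$

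Stein's identity for $F=\psi\rho$, $F=2\rho\rho'-\psi\rho^2$ and $F=\psi\rho^2$ gives, in turn,

$$E\rho^2=-E\psi(2\rho'-\psi\rho),$$
$$E(2\rho'-\psi\rho)^2=E\rho^2\big(\psi'-2(\log\rho)''\big),$$
$$3E\rho^2\psi'=2E\rho^3+E\rho^2\psi^2\ge0 .$$

By (12) and the third line, the second line is at most $E\rho^2(2-\psi')\le2E\rho^2$. Cauchy–Schwarz in the first line now gives $E\rho^2\le2E\psi^2$. Thus $E\psi'^2\le\frac32E\psi^2$. Since $E\psi^2=E\psi'=1-u$, this proves (11).

**Case (B).** Hard thresholding at level $t$ shows that $u\le E[z^2;|z|>t]+\alpha(1+t)^2$. So $u$ is uniformly small when $\alpha$ is small. Since $v\le E[z^2|y]$, Hölder's inequality gives $Ev^2\le u^{7/8}(Ez^{18})^{1/8}$. By the second bound in Lemma 3.1(d), the product is at most $Cu^{1/8}$. This is less than one for $\alpha\le\alpha_0$.

**Conclusion.** The function $\Gamma(\tau,\kappa_\epsilon(\gamma))-\gamma$ is positive at zero, negative for large $\gamma$, and strictly decreasing near each zero. It therefore has exactly one zero. For $\tau=0$ the only solution is $\gamma=0$. Continuity, monotonicity and convergence of the iteration follow from uniqueness and the monotonicity of both maps.

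The function

$$\Phi=\Psi(\tau,c)+(1-\epsilon)i(\gamma)-\tfrac12\log(1+c+\gamma)$$

is $C^1$, and (1) says that it is stationary in $(\gamma,c)$. Along continuous monotone paths of solutions, $d\Phi=\mathcal L\,d\tau-i(\gamma)\,d\epsilon$. It vanishes at $\tau=\epsilon=0$. It also tends to zero as $\epsilon\to1$, because $c^*\to\infty$ while $\gamma^*$ stays bounded. Integration gives (2). ■

### V-C. Proof of Lemma 4.1

Every vertex of a diagram lies on a simple path between the terminals. No interior vertex of a block separates its terminals. The interior of a chain is connected.

*Counting bound.* Take a simple graph with centered edge functions and fixed terminal labels. Suppose $a$ of the other vertices are non-isolated and $q$ are isolated. The sum over injective labellings is $O(n^{a/2+q})$ in every $L^p$. Indeed, a term of an even moment vanishes unless each label of a non-isolated vertex occurs in two factors.

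*Inner products.* Only isomorphisms that fix the terminals contribute to $\langle[G],[G']\rangle$. This gives the existence of the limits and the orthogonality in (a). For blocks $A,A'$ it also gives

$$\langle A\circ M,A'\circ M'\rangle=\varrho^{-1}\langle A,A'\rangle\langle M,M'\rangle,\tag{13}$$

where $\varrho\in\{1,\tau\}$ is the relative size of the class of the joining vertex. In particular, $\ell(A)$ has operator norm at most $C\|A\|$.

*Matrix products.* Let $G$ be a block with terminals $s,t$, and let $G'$ be a diagram with terminals $s',t'$. Sort the terms of $[G][G']$ according to which vertices share a label. Suppose $r+1$ vertices are shared, including $t=s'$.

On each shared edge write $ff'$ as a constant plus a centered function, and expand. Choosing the constant deletes the edge. Let $Q$ be the set of vertices other than $s,t'$ that become isolated. By the counting bound, the term has norm $O(n^{(|Q|-r)/2})$, whether or not $s$ and $t'$ coincide.

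The case $r=0$ gives $[G]\circ[G']$. Suppose now that $r\ge1$ and $|Q|\ge r$. All vertices of $Q$ and all their neighbours are shared, and at most one shared vertex lies outside $Q$.

A simple $s$–$t$ path in $G$ through $Q$ must enter $Q$ from that vertex, say $y$. It cannot leave $Q$ again, so $t\in Q$. Every $s$–$t$ path then passes through $y$. Since $G$ is a block, $y=s$ and the vertex set of $G$ is $Q\cup\{s\}$. In $G'$, every $s'$–$t'$ path leaves $Q$ through $y$. Thus the first block of $G'$ is matched with the reverse of $G$. Summing over these matchings and using (13), we obtain

$$AM=\ell(A)M+\ell(A^T)^*M\tag{14}$$

for finite combinations $A$ of blocks and $M$ of diagrams and identities.

*Bounded representatives.* It suffices to treat the Hermitian matrices $A+A^T$ and $i(A-A^T)$. So let $A$ be Hermitian, and let $a$ be the bounded self-adjoint operator given by (14).

For nonreal $\zeta$, multiplication by $(A-\zeta)^{-1}$ agrees with $(a-\zeta)^{-1}$ on the dense set of vectors $(a-\zeta)M$, and hence everywhere. By Stone–Weierstrass, $F(A)$ acts as $F(a)$ for $F\in C_0(\mathbb R)$. Choose $F$ Lipschitz and equal to the identity on the spectrum of $a$. Then $F(A)$ is bounded and acts as $a$. Applying it to $I$ shows that it represents $A$.

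By (14), every diagram matrix is a polynomial in such representatives. Bounded elements are therefore dense in $\mathcal H$. The continuity in (a) follows from

$$\|KM\|\le\|K\|_{op}\|M-M'\|+\|K\|\,\|M'\|_{op}.$$

Approximation extends (a) to all of $\mathfrak B$.

*Entrywise products.* Multiply the scaled $(i,j)$ entry of a chain $G$ by that of a parallel composition of chains $G_1,\dots,G_k$. A term with $r$ shared interior vertices, $q$ of which become isolated, is $O(n^{(q-r)/2})$ in every $L^p$. If $q=r$, the shared vertices form whole interior components. So either nothing is shared, or $G$ is matched with one $G_l$.

This is the recursion for Wick products. Parallel compositions are thus asymptotically the Hermite polynomials of their chains. They have mean zero, so chain entries converge in moments to a Gaussian vector. They do not involve $\omega_{ij}$, which gives independence.

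Expand a centered $F(\omega,g)$ in Hermite polynomials of $g$, and split each coefficient into its mean and a centered function of $\omega$. Every term is a block, except the linear terms in $g$ with constant coefficients. This proves (b) for finite combinations, apart from the claim about one column.

That claim holds because the column average of $\sqrt n[G]$ is $O(n^{-1/2})$ in $L^2$, by the counting bound. General elements follow by approximation, since $F$ is Lipschitz.

*Part (c).* The claims about matrices follow from (13), (14) and uniform polynomial approximation.

For programs, consider rooted trees whose edges are members of $\mathcal A$. Join some vertices, including all leaves, by edges to one probe terminal. The closed span of these diagrams is preserved by (14) and by the Hermite expansion. No constant term arises, because programs are odd in their symmetric inputs.

The coefficients in both rules, and the inner products of trees, are determined recursively by (13), Wick's rule and the Gram matrix of $\mathcal A$. Finally, if $\mathcal A=\{W\}$, each tree is a path of $W$-edges followed by a block $B$. By (14) it equals $p(W)B$ for a polynomial $p$. ■

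### V-D. Proof of Lemma 4.2

We compute in the planted limit (5) and transfer the results to the true law.

**Step 1: The limits (6).** On the orthonormal vectors $\ell^kX$, the operator (5) is the Jacobi matrix with unit off-diagonal entries and diagonal $(\beta,0,0,\dots)$. For $\beta<1$, its spectral measure at $X$ is the semicircle law weighted by $\sigma(w)$. This is the second limit.

In particular $X^TWX/n\to\beta$. Therefore

$$\frac{\mathsf H(X|W)}n=\frac{E\log\mathcal Z}n-\frac{\beta\,EX^TWX}{2n}\to\log2-\frac{\beta^2}4 .$$

The first limit follows, because $\varphi(\log\sigma(w))=-\beta^2/2$.

**Step 2: The posterior mean.** Let $y_t=tX+B_t$, with $B$ an independent Brownian motion. The map $q\mapsto1-\mathrm{mmse}_\pm(t+\beta^2q)$ is a $\beta^2$-contraction. Let $q^k$ be its iterates from $q^0=0$, and let $q_t$ be its fixed point, which is Lipschitz in $t$. Starting from $m^{-1}=m^0=0$, define the program

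$$m^{k+1}=\tanh\big(y_t+\beta Wm^k-\beta^2(1-q^k)m^{k-1}\big).\tag{15}$$

Lemma 4.1(b) and Gaussian integration by parts give, by induction,

$$m^{k+1}=\tanh(y_t+\beta^2q^kX+\beta\ell m^k),$$
$$\langle X,m^{k+1}\rangle=\|m^{k+1}\|^2=q^{k+1},\qquad\ell^*m^{k+1}=\beta(1-q^{k+1})m^k .$$

Since $\ell$ is an isometry, $m^k$ converges geometrically, uniformly in $t$, to some $m=m_t$. With $q=q_t$ and $A=\beta W-\beta^2(1-q)$,

$$\operatorname{artanh}m=y_t+\beta^2qX+\beta\ell m=y_t+Am.\tag{16}$$

Differentiating $i_\pm(t+\beta^2q_t)+\beta^2(1-q_t)^2/4$ shows that $\frac12\int_0^\infty(1-q_t)\,dt=\log2-\beta^2/4$. By Step 1, this is also the limit of half the integrated MMSE per spin given $(W,y_t)$.

That MMSE is monotone in $t$, at most $1-q_t+o(1)$, and dominated by $\mathrm{mmse}_\pm(t)$. It must therefore converge to $1-q_t$. Hence (15) approximates $m_t^*=E[X|W,y_t]$ arbitrarily well, and

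$$E|m^*_t-m^*_{t'}|^2/n\to|q_t-q_{t'}|.\tag{17}$$

**Step 3: Local convexity.** We show that there are $c_1,r_1>0$, depending only on $\beta$, such that

$$E\big[(\operatorname{artanh}(m+u)-\operatorname{artanh}m)\,u\big]\ge\langle u,Au\rangle+c_1\|u\|^2\tag{18}$$

for all node–probe elements $u$ with $|m+u|<1$ and $\|u\|\le r_1$. Put

$$V=1-m^2,\qquad a=E\,m^2V,\qquad\rho=\langle X,u\rangle,\qquad\zeta=\beta^2\langle m,u\rangle,$$

and $\psi=\beta\ell u+\rho X+\zeta m$. The Gaussian variable $\beta\ell u$ has covariance $\zeta$ with the noise in (16), and $E[X|m]=m$. Integration by parts gives

$$EV\psi^2=\beta^2(1-q)\|u\|^2+(1-q)\rho^2+a\zeta^2-2a\rho\zeta .$$

Also $\langle u,Au\rangle=2\beta\langle u,\ell u\rangle+\beta^2\rho^2-\beta^2(1-q)\|u\|^2$. Since $a\le\min(q,1/4)$,

$$\begin{aligned}2Eu\psi-EV\psi^2-\langle u,Au\rangle&=(1-\beta^2+q)\rho^2+(2\beta^{-2}-a)\zeta^2+2a\rho\zeta\\&\ge(1-\beta^2)(\rho^2+\zeta^2).\end{aligned}$$

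Let $V_*=\min(1,V+2|u|)$. The integrand in (18) is at least

$$u^2/V_*\ge2u\psi-V\psi^2-2|u|\psi^2+(u-V_*\psi)^2 .$$

Here $E|u|\psi^2\le C\|u\|^3$, because $\ell u$ is Gaussian. Moreover $\|u-V_*\psi\|\ge(1-\beta)\|u\|-|\rho|-|\zeta|$. So the left side of (18) exceeds $\langle u,Au\rangle$ by at least

$$(1-\beta^2)(\rho^2+\zeta^2)+\big((1-\beta)\|u\|-|\rho|-|\zeta|\big)_+^2-C\|u\|^3 .$$

This proves (18).

**Step 4: A stable program.** We claim that there are $L,r>0$, depending only on $\beta$, with the following property. For each $t$ and $\eta'>0$, some program $\mathcal M_t$ satisfies

$$\|\mathcal M_t(\hat y)-m_t\|\le L\|\hat y-y_t\|+\eta'\quad\text{whenever }\|\hat y-y_t\|\le r.\tag{19}$$

First run a fixed number of steps of (15) with $\hat y$ in place of $y_t$. For small $r$ this gives a vector $v$ within $r_1/8$ of $m$. Then iterate

$$v'=\chi\big(v+(\hat y+Av)/8\big),\qquad\chi=(\mathrm{id}+\tfrac18\operatorname{artanh})^{-1}.$$

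The function $\chi$ is odd and 1-Lipschitz, and $\|A\|_{op}\le4$. Put $u=v-m$, $u'=v'-m$ and $d=\hat y-y_t$. By (16), $\|u'\|\le\frac32\|u\|+\|d\|$ and

$$u'+\tfrac18(\operatorname{artanh}v'-\operatorname{artanh}m)=(I+A/8)u+d/8 .$$

Take the inner product with $u'$ and use (18). In the equivalent norm $\|u\|_A^2=\langle u,(I+A/8)u\rangle$ we obtain

$$(1+c_1/12)\|u'\|_A\le\|u\|_A+\|d\| .$$

For small $r$ the iterates keep $\|u\|_A\le r_1/4$, so (18) continues to apply. Sufficiently many iterations give (19).

**Step 5: The sampler.** The innovation $\tilde B_t=y_t-\int_0^tm^*_{t'}\,dt'$ is a Brownian motion conditionally on $W$. It is therefore independent of $W$. Fix a horizon $t_1$ and a step $\delta$ dividing it. On the grid $t\in\delta\mathbb N$ define

$$\hat y_0=0,\qquad\hat y_{t+\delta}=\hat y_t+\delta\,\mathcal M_t(\hat y_t)+\tilde B_{t+\delta}-\tilde B_t .$$

This program is Lipschitz in its inputs. By Step 2 and finer Riemann sums, the increments of $\tilde B$ can be replaced, with arbitrarily small error, by programs with inputs $X$ and $B$. We can then analyze the recursion in the planted limit.

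By (17), each increment differs from $y_{t+\delta}-y_t-\delta m_t$ by at most $C\delta^{3/2}$. By (19) and induction,

$$\|\hat y_t-y_t\|\le t_1e^{Lt_1}(\eta'+C\sqrt\delta)\qquad(t\le t_1),$$

provided the right side is at most $r$. Finally $\|y_{t_1}/t_1-X\|=t_1^{-1/2}$. Take $\tilde X=\hat y_{t_1}/t_1$, choosing first $t_1$ large and then $\delta,\eta'$ small. ■
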